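\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On Local Existence and Uniqueness for Explicit\\ Stochastic Differential Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit Stochastic Differential-Algebraic Equation (SDAE) couples a Stochastic Differential Equation (SDE) for a state $x$ with a constraint that equates a function $g(x,u)$ to an It\^o integral. Suppose that $g$ and $u$ have the same dimension, that the initial value satisfies the constraint, and that the coefficients are locally Lipschitz in a product of open balls around that value. The main theorem of Suthar and Raha asserts that there is a unique local solution if $u-g(x,u)$ has Lipschitz constant $M<1/\sqrt2$ in this neighbourhood. This article gives a short, self-contained proof, based on the fact that the SDAE is an ordinary SDE in the coordinates $(x,g(x,u))$. The proof works for every $M<1$ and gives the solution on any bounded time interval, up to its exit from the neighbourhood. An example shows that the statement fails for $M=1$.\\
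\textbf{Keywords:} Stochastic Differential Algebraic Equations (SDAE), noisy constraints, local existence and uniqueness, Lipschitz change of coordinates.
\end{abstract}

\section{Introduction}

A randomly forced system whose variables are tied together by an algebraic relation is described by a Stochastic Differential-Algebraic Equation (SDAE). Some of the unknowns have no differential equation of their own and must be recovered from the constraint. Whether they can be recovered, and in only one way, is the first question to ask about such a model.

For index 1 equations with noise-free constraints, Winkler \cite{winkler} answered this question by eliminating the algebraic variables and solving the remaining Stochastic Differential Equation (SDE). Serea, Tambue and Tsafack \cite{serea} carried the method over to non-autonomous equations with locally Lipschitz coefficients satisfying a monotone condition. Both works require the constraint to have a Jacobian with bounded inverse. Suthar and Raha \cite{sr} allow the constraint to be noisy and merely Lipschitz. Their main theorem, \cite[Proposition 4.1]{sr}, gives a unique local solution when $u-g(x,u)$ has Lipschitz constant $M<1/\sqrt2$, where $g$ is the constraint function and $u$ is the algebraic variable. They argue by contraction on both unknowns at once. This is close to the theory of neutral stochastic equations, where a contraction constant below $1$ is known to suffice under global Lipschitz assumptions in the Euclidean norm; see \cite[Chapter 6]{mao} and \cite[Theorem 2.3]{appleby}.

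The proof given here starts from a different reading of the constraint: it prescribes the stochastic differential of $g(x,u)$. If $g(x,u)$ replaces $u$ as an unknown, then every unknown has a differential equation and no constraint is left. The condition on $M$ is needed only to make this replacement a change of coordinates, which is a deterministic matter. The article contains:
\begin{itemize}
\item A proof of the theorem of Suthar and Raha under its own assumptions (as many algebraic equations as algebraic variables, locally Lipschitz coefficients, a consistent initial value), with $M<1/\sqrt2$ relaxed to $M<1$ and with an arbitrary time horizon, up to the exit time.
\item An example with $M=1$ that has no solution.
\end{itemize}

The ingredients are classical. The strategy of reducing an SDAE to an SDE is that of \cite{winkler}. Along a solution, the new unknown is, up to sign, the auxiliary variable that \cite[Section 4.2]{sr} introduces to derive a necessary condition. We also use the Lipschitz inverse function theorem, McShane's extension formula \cite{mcshane}, and It\^o's successive approximations \cite{ito} in Bielecki's weighted norm \cite{bielecki}. Each of these three is proved where it is needed, so no existence theorem for SDEs or SDAEs is assumed.

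Section \ref{sec:prelim} fixes the notation and the meaning of a solution. The change of coordinates is made in section \ref{sec:coord}. Section \ref{sec:main} contains the theorem, the example and a comparison with the earlier proofs, and section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $W_t$ be a $d$-dimensional Wiener process with respect to a filtration $\{\mathcal F_t\}$, augmented as usual. We consider the explicit SDAE
\begin{subequations}
\label{eq:sdae}
\begin{gather}
dx=f(x,u)\,dt+\sigma(x,u)\,dW_t,\\
g(x_t,u_t)=-\int_0^t\Gamma(x_s,u_s)\,dW_s,
\end{gather}
\end{subequations}
with \textbf{\textit{state variable}} $x\in\R^n$ and \textbf{\textit{algebraic variable}} $u\in\R^m$. The functions $f,\sigma,g,\Gamma$ take values in $\R^n$, $\R^{n\times d}$, $\R^m$, $\R^{m\times d}$ respectively. Thus there are as many algebraic equations as algebraic variables.

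Write $k=(x,u)$ and let $k_0=(x_0,u_0)$ be the initial value. As in \cite{sr}, the spaces $\R^n$ and $\R^m$ carry arbitrary norms, and $\|k\|^2=\|x\|^2+\|u\|^2$. The Euclidean norm of a vector or a matrix is written $|\cdot|$. We work in the product of open balls
\[
B=B_{\epsilon_x}(x_0)\times B_{\epsilon_u}(u_0).
\]
Multiplying both radii by $j/(j+1)$ gives sets $B_1\subset B_2\subset\cdots$ with union $B$, each with compact closure in $B$. Fix a time horizon $a\in(0,\infty)$. Statements about sample paths are meant almost surely.

\begin{definition}
A \textbf{solution in $B$} is a pair $(k,\rho)$, where $\rho$ is a stopping time with $0<\rho\le a$, and $k$ is a continuous adapted $B$-valued process on $[0,\rho)$ that starts at $k_0$ and satisfies \eqref{eq:sdae} there. It \textbf{runs up to the exit from $B$} if, on the event $\{\rho<a\}$, its path is not contained in any compact subset of $B$.
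\end{definition}

The last condition says that $\rho$ is the minimum of $a$ and the exit time from $B$. If the coefficients are unbounded in $B$, the integrals are defined in the usual way, by stopping $k$ when it leaves $B_j$.

It is convenient to put $Z_t=(t,W_t)$. Let $H$ be the Hilbert space of progressively measurable processes in $L^2([0,a]\times\Omega)$ with values in $\R^{(n+m)\times(1+d)}$. For $v\in H$, let $Iv$ be the continuous adapted process $(Iv)_t=\int_0^t v_s\,dZ_s$. The Cauchy--Schwarz inequality for the $dt$ integral and the It\^o isometry for the $dW$ integral give
\begin{equation}
\label{eq:isometry}
\E|(Iv)_t|^2\le c\int_0^t\E|v_s|^2\,ds,\qquad c=2(1+a).
\end{equation}
For a stopping time $\rho\le a$ we also have the stopping rule
\begin{equation}
\label{eq:stop}
\big(I(\one_{[0,\rho)}v)\big)_t=(Iv)_{t\wedge\rho}.
\end{equation}
These basic properties of the integral and Banach's fixed point theorem are the tools that we take for granted.

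\section{The constraint as a coordinate}
\label{sec:coord}

Define
\[
h(k)=\begin{bmatrix}0\\ u-g(x,u)\end{bmatrix},\qquad
G(k)=k-h(k)=\begin{bmatrix}x\\ g(x,u)\end{bmatrix},\qquad
C(k)=\begin{bmatrix}f(k)&\sigma(k)\\ 0&-\Gamma(k)\end{bmatrix}.
\]
If $g(k_0)=0$, then $y_0:=G(k_0)=(x_0,0)$, and the two lines of \eqref{eq:sdae} are the two rows of
\begin{equation}
\label{eq:single}
G(k_t)=y_0+\int_0^tC(k_s)\,dZ_s .
\end{equation}
This is an SDE for $y=G(k)$ as soon as $G$ can be inverted. Note that $G$ has not been differentiated. The inverse is supplied by the Lipschitz inverse function theorem, whose standard proof we include.

\begin{lemma}
\label{lem:inverse}
If $h$ is Lipschitz in $B$ with constant $M<1$ for the norm $\|\cdot\|$, then $D=G(B)$ is open and $G:B\to D$ has a Lipschitz inverse.
\end{lemma}

\begin{proof}
The triangle inequality gives $\|G(k)-G(k')\|\ge(1-M)\|k-k'\|$, so the inverse exists and is Lipschitz. Let $K\subset B$ be a closed ball with centre $k'$ and radius $r>0$, and let $\|y-G(k')\|\le(1-M)r$. For $k\in K$,
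\[
\|y+h(k)-k'\|\le\|y-G(k')\|+\|h(k)-h(k')\|\le r .
\]
So the contraction $k\mapsto y+h(k)$ maps $K$ into itself. Its fixed point satisfies $G(k)=y$. Hence $D$ is open.
\end{proof}

\section{Existence and uniqueness of the solution}
\label{sec:main}

\subsection{Sufficient condition}

In the new coordinates the equation is $dy=C(G^{-1}(y))\,dZ$ on the open set $D$. We extend its coefficient to the whole space, solve it there, and stop the solution when it leaves $D$.

\begin{proposition}
\label{prop:main}
Consider the SDAE \eqref{eq:sdae} with $g(x_0,u_0)=0$. Let $f$, $\sigma$ and $\Gamma$ be locally Lipschitz in $B$, and let $h$ be Lipschitz in $B$ with constant $M<1$ for the norm $\|\cdot\|$. Then for every horizon $a\in(0,\infty)$ there is a solution $(k,\tau)$ that runs up to the exit from $B$. It is unique: every solution $(k',\rho)$ in $B$ satisfies $\rho\le\tau$ and $k'=k$ on $[0,\rho)$.
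\end{proposition}

\begin{proof}
Suppose first that $C$ is Lipschitz in all of $B$. By lemma \ref{lem:inverse}, each entry $\varphi$ of $C\circ G^{-1}$ is Lipschitz in $D$, say with Euclidean constant $\ell$. The function $y\mapsto\inf_{z\in D}\,(\varphi(z)+\ell|y-z|)$ equals $\varphi$ on $D$ and, as an infimum of $\ell$-Lipschitz functions, is $\ell$-Lipschitz on $\R^{n+m}$. Thus there is a matrix function $F$ on $\R^{n+m}$, with some Euclidean Lipschitz constant $L$, such that $F\circ G=C$ on $B$.

Give $H$ the equivalent norm $\|v\|_\lambda^2=\int_0^ae^{-\lambda t}\,\E|v_t|^2\,dt$, where $\lambda>cL^2$. For each fixed stopping time $\rho\le a$ define
\[
\Phi_\rho(v)=\one_{[0,\rho)}\,F(y_0+Iv).
\]
By \eqref{eq:isometry}, $\Phi_\rho$ maps $H$ into $H$ and
\begin{equation}
\label{eq:contraction}
\|\Phi_\rho(v)-\Phi_\rho(w)\|_\lambda^2
\le cL^2\int_0^ae^{-\lambda t}\int_0^t\E|v_s-w_s|^2\,ds\,dt
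\le\frac{cL^2}{\lambda}\,\|v-w\|_\lambda^2 ,
\end{equation}
where the last step integrates in $t$ first. So $\Phi_\rho$ has exactly one fixed point.

\medskip\noindent\emph{Existence.}
Let $v$ be the fixed point of $\Phi_a$. Then $y=y_0+Iv$ is continuous and adapted, and $dy=F(y)\,dZ$. Put
\[
\tau=a\wedge\inf\{t\le a: y_t\notin D\},\qquad k_t=G^{-1}(y_t)\quad\text{for }t<\tau .
\]
Since $D$ is open and contains $y_0$, the time $\tau$ is a positive stopping time. On $[0,\tau)$ we have $F(y)=C(k)$, so $k$ satisfies \eqref{eq:single}. Since $G^{-1}$ is Lipschitz, $k_t$ has a limit as $t\uparrow\tau$. If $\tau<a$, then $y_\tau\notin D$, so this limit lies on $\partial B$. Hence $(k,\tau)$ runs up to the exit from $B$.

\medskip\noindent\emph{Uniqueness.}
Let $(k',\rho)$ be a solution in $B$. The process $w=\one_{[0,\rho)}C(k')$ is bounded and lies in $H$. By \eqref{eq:single}, $G(k')=y_0+Iw$ on $[0,\rho)$, so $w$ is a fixed point of $\Phi_\rho$. By \eqref{eq:stop}, so is $\one_{[0,\rho)}v$. The two coincide, and therefore $G(k')=y$ on $[0,\rho)$. In particular $y$ stays in $D$ on this interval. This gives $\rho\le\tau$ and $k'=k$ on $[0,\rho)$.

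\medskip\noindent\emph{Locally Lipschitz coefficients.}
In general $C$ is Lipschitz in each $B_j$, by compactness, and the above gives a solution $(k^j,\tau_j)$ in $B_j$. By uniqueness in $B_{j+1}$, each of these is extended by the next. Together they form a solution $k$ on $[0,\tau)$, where $\tau=\sup_j\tau_j$. If $\tau<a$, the closure of its path meets every $\partial B_j$, so it runs up to the exit from $B$. Finally, let $(k',\rho)$ be a solution in $B$, and let $\rho_j$ be the minimum of $\rho$ and its exit time from $B_j$. Uniqueness in $B_j$ gives $\rho_j\le\tau_j$ and $k'=k$ on $[0,\rho_j)$. Since $\rho_j\uparrow\rho$ by continuity of $k'$, the proof is complete.
\end{proof}

\begin{remark}
Proposition \ref{prop:main} contains \cite[Proposition 4.1]{sr}, which assumes $M<1/\sqrt2$ and gives the conclusion for some $a>0$. There $h$ is said to be locally Lipschitz with constant $M$. As $B$ is convex, subdividing a segment shows that this is the same as being Lipschitz with constant $M$. The proof in \cite{sr} uses one Lipschitz constant in $B$ for each of $f$, $\sigma$ and $\Gamma$. Under that reading of the hypothesis, the last paragraph of the proof above can be omitted.
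\end{remark}

\subsubsection{Example}

Take $n=m=d=1$, $k_0=(0,0)$ and $0\le\theta\le1$, and consider
\[
dx=u\,dt,\qquad u_t-\theta|u_t|=W_t .
\]
Here $\Gamma=-1$ and $h=(0,\theta|u|)$, so $M=\theta$. If $\theta<1$, inverting $G$ gives $u_t=W_t/(1-\theta)$ when $W_t\ge0$ and $u_t=W_t/(1+\theta)$ when $W_t<0$. If $\theta=1$, the left side of the constraint is never positive, whereas $W$ takes positive values at arbitrarily small times. There is then no solution, so $M<1$ cannot be weakened to $M\le1$. A similar threshold for a neutral equation with delay appears in \cite[Proposition 3.10]{appleby}.

\subsection{Comparison of the proofs}

In \cite{sr} the iterated map is a stopped version of $k\mapsto h(k)+y_0+I(C(k))$, in the norm $(\E\sup_t\|k_t\|^2)^{1/2}$. The term $h(k)$ does not become small with the time interval. It has to be carried, together with three integrals, through a chain of supremum estimates and Doob's inequality. It contributes $2M^2$ to the squared contraction constant, and $a$ must be small enough for the integrals to fit into the remaining margin. In the proof above, $h$ is removed by lemma \ref{lem:inverse} before any expectation is taken, and the chain is replaced by the single line \eqref{eq:contraction}. The unknown in that line is the integrand. The solution is an integral and is therefore continuous, so no supremum needs to be estimated.

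The change of coordinates also settles the localisation. The map in \cite{sr} is stopped at the exit time of its own argument, while the contraction estimate uses a common exit time for two different arguments. That step needs further justification. One could instead continue the data beyond $B$ and use the global theorem for neutral equations \cite{mao}, but then $h$ must be continued as a contraction in a suitable norm. Here $h$ is never continued. Only $C\circ G^{-1}$ is, and its Lipschitz constant may grow by any amount. This is why arbitrary norms cause no extra work.

The reductions in \cite{winkler,serea} treat implicit equations with differentiable, noise-free constraints. They split the unknown by projectors, solve the constraint by an implicit function theorem, bound the derivative of the implicit function, and then invoke the existence theorem for SDEs. They do not cover proposition \ref{prop:main} as they stand. For the explicit system \eqref{eq:sdae}, the reduction consists of the identity \eqref{eq:single} and lemma \ref{lem:inverse}, and the noise in the constraint is just one more block of the matrix $C$.

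\section{Concluding remarks}
\label{sec:conclusion}

Under the hypotheses of Suthar and Raha, and more generally for $M<1$, an explicit SDAE is an SDE written in other coordinates. Their theorem then follows from a deterministic inversion and one integral estimate. The argument needs $(x,g(x,u))$ to determine $(x,u)$. It therefore says nothing about the completely high index equations of \cite{sr}, in which $g$ does not depend on $u$.

\end{document}
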